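\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\title{\bf When Alignment Improves Representation\\ in Matchings Under Biased Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stable matching when institutions rank candidates by different convex combinations of two attributes and the attributes of one group are discounted by a factor $\beta$. Kumar and Vishnoi computed the representation ratio for two institutions with equal capacities, uniform attributes, and unanimous preferences. They deduced that, under moderate bias, it grows as the two evaluations become aligned. We determine how far this conclusion extends. Under moderate bias, we prove that the ratio is non-decreasing in the weight that each institution puts on the first attribute, for any number of institutions and any capacities and group sizes. We need two conditions: preferences are acyclic in the sense of Ergin, and the attribute density has a monotone likelihood-ratio property. Neither can be weakened, since every preference distribution and every density that violates its condition admits a counterexample. The theorem covers all preference distributions over two institutions, where monotonicity had been observed numerically. For i.i.d.\ attributes, we show that monotonicity in the two-institution market characterizes the densities $\alpha x^{\alpha-1}$. Finally, for uniform attributes, moderate bias, and arbitrary preferences, misalignment is at worst equivalent to replacing $\beta$ by $\beta^2$.
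\end{abstract}

\tableofcontents

\section{Introduction}

Colleges and employers that recruit from one pool often see the same information about candidates and weigh it differently. When that information understates the merit of one group, the group's share of the seats depends on both the size of the bias and the weights. A designer who cannot remove the bias may still be able to coordinate the weights, and needs to know whether doing so will help.

Kumar and Vishnoi \cite{KV} introduced a model for this question. Candidates have two independent uniform attributes $x,y$, which are multiplied by $\beta$ in the disadvantaged group. Institution~1 ranks by $x$ and Institution~2 by $\gamma x+(1-\gamma)y$. Their main result assumes that both groups have mass one, both capacities equal $c<1/2$, everyone prefers Institution~1, and $\beta\ge1-c$. It is a four-case formula for the representation ratio $\cR$, which shows that $\cR$ is non-decreasing in $\gamma$ \cite[Theorem~4.3 and Corollary~5.1]{KV}.

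The proof solves for the admission cutoffs. This becomes impractical when candidates disagree, when there are more institutions, or when attributes are not uniform. It also leaves open which of the assumptions are responsible for the conclusion. We therefore ask: \emph{In which markets is greater alignment guaranteed not to reduce the representation of the disadvantaged group?}

\head{Our contributions.}
We allow $m$ institutions, each with its own capacity and its own weight $\gamma_\ell$ on the first attribute. Group sizes are arbitrary and the attributes may be dependent. The hypothesis $\beta\ge1-c$ is replaced by a weaker one, which we call moderate bias.
\begin{enumerate}
\item \textbf{Monotonicity for any number of institutions.} If preferences are acyclic and the density satisfies a likelihood-ratio condition, then $\cR$ is non-decreasing in every $\gamma_\ell$ (Theorem~\ref{thm:main}). For two institutions this proves two trends seen in the experiments of \cite{KV} with heterogeneous preferences (Corollary~\ref{cor:two}).
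\item \textbf{Necessity of both conditions.} Every preference distribution that is not acyclic has a counterexample with uniform attributes. Every density that violates the likelihood-ratio condition has a counterexample with unanimous preferences (Theorem~\ref{thm:nec}). For i.i.d.\ attributes, two institutions already rule out every density other than $\alpha x^{\alpha-1}$ (Theorem~\ref{thm:iid}).
\item \textbf{Tight bounds for all preferences.} For uniform attributes, the first and last cases of the formula in \cite{KV} extend to tight lower and upper bounds on $\cR$ in every market with moderate bias (Theorem~\ref{thm:bounds}).
\end{enumerate}

\section{Related work}

The multiplicative model of bias is due to Kleinberg and Raghavan \cite{KR}. Celis, Kumar, Vishnoi, and Xu \cite{CKVX} study it with many institutions that share one evaluation. The upper bound in Theorem~\ref{thm:bounds} is the representation ratio of their setting.

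The closest work is \cite{KV}, whose model and metric we adopt. Its authors remark that their method extends to unequal capacities and group sizes. When a fraction $p$ of the candidates prefers Institution~1, they prove that the cutoffs are monotone in $p$, and they give numerical evidence that $\cR$ is monotone in $p$ and $\gamma$ \cite[Appendix~G]{KV}. They also show that $\cR$ can decrease in $\gamma$ when $\beta<1-c$ \cite[Appendix~F]{KV}, so some restriction on the bias is needed.

Castera, Loiseau, and Pradelski \cite{CLP} vary the copula of one group's scores while keeping the marginals fixed. Their comparative statics assume that all cutoffs fall as correlation rises, which they prove for two colleges and under symmetry assumptions. In our model a change of weight affects both groups and changes the marginals, and cutoffs can move in either direction. Peng and Garg \cite{PG} compare shared and independent evaluation noise in large markets.

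We use the cutoff description of stable matchings of Azevedo and Leshno \cite{AL}. Our acyclicity condition is the unit-capacity form of the one that Ergin \cite{Ergin} imposed on priorities to characterize efficiency of deferred acceptance. We impose it on the candidates' rankings. Combining a single-crossing property with a monotone likelihood ratio is a classical device \cite{Karlin}. The work here is to show that single crossing survives the equilibrium response of all the other institutions.

\section{Model}\label{sec:model}

The advantaged group $G_1$ and the disadvantaged group $G_2$ are continua of masses $\nu_1,\nu_2>0$. Institution $\ell\in\{1,\dots,m\}$ has capacity $c_\ell>0$, and $C:=\sum_\ell c_\ell<\nu_1+\nu_2$.

\head{Attributes, bias, and evaluations.}
In both groups the true attributes $(X,Y)$ have a density $f$ that is continuous and positive on $(0,\omega)^2$ and zero elsewhere, where $\omega\in\{1,\infty\}$. The observed attributes $z=(x,y)$ equal $(X,Y)$ in $G_1$ and $(\beta X,\beta Y)$ in $G_2$, with $\beta\in(0,1)$. Let $\mu_j$ be the law of $z$ in $G_j$, and let $\mu=\nu_1\mu_1+\nu_2\mu_2$. Institution $\ell$ ranks candidates by $\gamma_\ell x+(1-\gamma_\ell)y$, where $\gamma_\ell\in[0,1]$. We write $\gamma=(\gamma_1,\dots,\gamma_m)$ and compare such vectors coordinatewise.

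\head{Preferences.}
Each candidate finds all institutions acceptable and draws a strict ranking of them from a distribution $\pi$, independently of group and attributes. We call $\pi$ \emph{acyclic} if there are no distinct $i,j,k$ with $\pi(i\succ j\succ k)>0$ and $\pi(k\succ i)>0$. Unanimous preferences are acyclic, and so is every $\pi$ when $m=2$.

Equivalently, the institutions split into ordered \emph{tiers} of size at most two, and every ranking in the support lists the tiers in order. To check this standard fact, call a pair contested if both of its orders occur. Acyclicity says that a contested pair is adjacent in every ranking. If two different pairs $\{i,j\}$ and $\{j,k\}$ were contested, then $j$ would always lie between $i$ and $k$, and $\{i,k\}$ would be contested but not adjacent. So the contested pairs are disjoint and form the tiers of size two. The converse is immediate.

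\head{Stable matching.}
Given cutoffs $s=(s_1,\dots,s_m)$, Institution $\ell$ admits the half-plane $A_\ell=\{\gamma_\ell x+(1-\gamma_\ell)y\ge s_\ell\}$. Each candidate chooses her favorite among the institutions that admit her. Let $D_\ell(s)$ be the mass that chooses $\ell$. Stable matchings correspond to \emph{clearing} cutoffs, those with $D_\ell(s)=c_\ell$ for all $\ell$ \cite{AL}. The \emph{unmatched set} is $K=\mathbb R^2\setminus\bigcup_\ell A_\ell$. Clearing cutoffs exist, and $K$ is unique up to a $\mu$-null set (Lemma~\ref{lem:eq}).

\head{Metric.}
The representation ratio is
\[
\cR=\frac{1-\mu_2(K)}{1-\mu_1(K)}.
\]
It is at most one because $K$ is closed downward. Every stable matching satisfies
\begin{equation}\label{eq:mass}
\nu_1\mu_1(K)+\nu_2\mu_2(K)=\nu_1+\nu_2-C.
\end{equation}
Hence, for fixed masses and capacities, $\cR$ is a strictly decreasing function of $\mu_2(K)$.

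\head{Moderate bias.}
A market has \emph{moderate bias} if $\mu(K\cap\{x\ge\beta\omega\})=0$. In words, the best first attribute attainable in $G_2$ is enough to secure a seat. This is automatic if $\omega=\infty$. If $\omega=1$, it holds whenever some institution has $\gamma_\ell=1$ and $c_\ell\ge\nu_1\Pr[X\ge\beta]$, since then $\mu(x\ge s_\ell)\ge c_\ell\ge\mu(x\ge\beta)$ and so $s_\ell\le\beta$. In the setting of \cite{KV}, this sufficient condition is exactly $\beta\ge1-c$.

\section{Main results}\label{sec:results}

\head{Monotonicity.}
Let $\Lambda(z)=f(z/\beta)/f(z)$. Our condition on the density is
\begin{equation}\tag{LR}\label{eq:LR}
\Lambda(x,y)\text{ is non-decreasing in $x$ and non-increasing in $y$ on }(0,\beta\omega)^2 .
\end{equation}
It holds for uniform attributes and for every homogeneous density on the unit square, such as $f=x+y$, because $\Lambda$ is then constant on $(0,\beta)^2$. It also holds for $f=g_1(x)g_2(y)$ when $\log g_1(e^t)$ is convex and $\log g_2(e^t)$ is concave in $t$. An example is a uniform first attribute with a truncated exponential second attribute.

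\begin{theorem}[\bf Monotonicity of the representation ratio]\label{thm:main}
Let $m$, the capacities, and the group sizes be arbitrary. Suppose that $\pi$ is acyclic, \eqref{eq:LR} holds, and the market has moderate bias. Each of the following changes preserves moderate bias and does not decrease $\cR$:
\begin{enumerate}
\item[(a)] replacing $\gamma$ by any $\gamma'\ge\gamma$;
\item[(b)] raising $\pi(i\succ j)$ within one tier $\{i,j\}$ that has $\gamma_i\le\gamma_j$.
\end{enumerate}
\end{theorem}

\noindent
Two institutions always form a tier, so the following is a special case.

\begin{corollary}\label{cor:two}
Let attributes be uniform, $m=2$, $\gamma_1=1$, and $c_1\ge\nu_1(1-\beta)$. Put $p=\pi(1\succ2)$. Then $\cR$ is non-decreasing in $\gamma_2$ for every $p\in[0,1]$, and non-increasing in $p$ for every $\gamma_2\in[0,1]$.
\end{corollary}

\noindent
The monotonicity result of \cite{KV} is the case $p=1$, $\nu_1=\nu_2=1$, $c_1=c_2<1/2$.

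Our proof does not compute any cutoff. Raising one weight rotates one admission line and shifts the others. We show, tier by tier, that the old and new boundaries of the set of remaining candidates cross at most once. It follows that everyone who gains a seat has a larger $x$ and a smaller $y$ than everyone who loses one. By \eqref{eq:LR}, those who gain are at least as likely to belong to $G_2$.

\head{Necessity of the two conditions.}
We say that monotonicity \emph{fails} if there are $\gamma\le\gamma'$, both giving moderate bias, with $\cR(\gamma')<\cR(\gamma)$.

\begin{theorem}[\bf Necessity]\label{thm:nec}\leavevmode
\begin{enumerate}
\item[(a)] If $\pi$ is not acyclic, then monotonicity fails with uniform attributes for some $\beta$, group sizes, and capacities.
\item[(b)] Fix $f,\beta,\nu_1,\nu_2$. If \eqref{eq:LR} does not hold, then monotonicity fails with three institutions and unanimous preferences for some capacities.
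\end{enumerate}
\end{theorem}

\noindent
For i.i.d.\ attributes, a complete characterization holds already with two institutions.

\begin{theorem}[\bf I.i.d.\ attributes]\label{thm:iid}
Let $f(x,y)=g(x)g(y)$, $m=2$, $\gamma_1=1$, and $\nu_1=\nu_2=1$, and let everyone prefer Institution~1. The following are equivalent:
\begin{enumerate}
\item[(a)] $\cR$ is non-decreasing in $\gamma_2$ for every $\beta$ and all capacities for which $s_1<\beta\omega$;
\item[(b)] $\omega=1$ and $g(x)=\alpha x^{\alpha-1}$ for some $\alpha>0$.
\end{enumerate}
\end{theorem}

\noindent
Without \eqref{eq:LR}, our method can still give the direction of change on part of the range of weights.

\begin{proposition}[\bf Gamma attributes]\label{prop:gamma}
Let the attributes be i.i.d.\ gamma, for instance exponential, and let $\pi$ be acyclic. Then $\cR$ is non-decreasing in $\gamma$ on $[1/2,1]^m$ and non-increasing on $[0,1/2]^m$.
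\end{proposition}

\head{The representation ratio for arbitrary preferences.}
For $\kappa\in(0,1]$ define
\[
\Phi(\kappa)=\frac{C-\nu_1(1-\kappa)}{\kappa C+\nu_2(1-\kappa)} .
\]

\begin{theorem}[\bf Effective bias]\label{thm:bounds}
Consider any market with uniform attributes and moderate bias, with $m$ and $\pi$ arbitrary. Then $\cR=\Phi(\kappa)$, where $\kappa=\mu_1(K)/\mu_2(K)\in[\beta^2,\beta]$, and
\[
\Phi(\beta^2)\le\cR\le\Phi(\beta).
\]
The upper bound is attained when all weights equal one. The lower bound is attained exactly when $\mu(K\cap\{y\ge\beta\})=0$.
\end{theorem}

\noindent
For $\nu_1=\nu_2=1$ and $C=2c$, these bounds are the values that \cite[Theorem~4.3]{KV} gives for small $\gamma_2$ and for $\gamma_2=1$. Table~\ref{tab} compares the two monotonicity results.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
& Kumar--Vishnoi \cite{KV} & Theorem~\ref{thm:main} & Counterexamples beyond it\\
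\midrule
Institutions & two, with $\gamma_1=1$ & any number & \\
Capacities, masses & symmetric, $c<1/2$ & arbitrary & \\
Preferences & unanimous & acyclic & Theorem~\ref{thm:nec}(a)\\
Attributes & independent uniform & \eqref{eq:LR} & Theorems~\ref{thm:nec}(b), \ref{thm:iid}\\
Bias & $\beta\ge1-c$ & moderate & \cite[Appendix~F]{KV}\\
\bottomrule
\end{tabular}
\caption{Hypotheses under which $\cR$ is proved to be non-decreasing in the weights.}\label{tab}
\end{table}

\section{Analysis and intervention}

Under the hypotheses of Theorem~\ref{thm:main}, institutions can move toward the first attribute separately and in any order, and no step reduces representation. Two examples show what can happen otherwise.

\head{Example 1 (Two rankings of three institutions).}
Take uniform attributes, $\nu_1=\nu_2=1$, $\beta=1/2$, $\gamma_1=1$, $\gamma_3=0$, and capacities $(148,5,17)/128$. The bias is moderate because $c_1\ge1-\beta$. Half of the candidates rank $1\succ2\succ3$ and half rank $3\succ1\succ2$. Computing areas shows that the following cutoffs are clearing:
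\[
s=\left(\tfrac{91}{367},\ \tfrac{47}{64}-\tfrac9{364},\ \tfrac{47}{64}\right)\ \text{ for }\gamma_2=0,
\qquad
s=\left(\tfrac14,\ \tfrac13,\ \tfrac34\right)\ \text{ for }\gamma_2=\tfrac23 .
\]
In both cases the selected fraction of $G_2$ is $1-2s_1$, so it falls from $185/367$ to $1/2$. The reason is a chain of rejections. Institution~2 releases candidates with high $y$, so Institution~3 raises its cutoff. This sends candidates with high $x$ to Institution~1, where they displace members of $G_2$.

\head{Example 2 (Standard score distributions).}
Consider the market of Theorem~\ref{thm:iid} with $g$ exponential, half-normal, or lognormal. The law of $X/s$ given $X<s$ decreases strictly with $s$ in the likelihood-ratio order, so its mean decreases strictly. Equation~\eqref{eq:slope} below then shows that $\cR$ has a strictly negative derivative at $\gamma_2=0$. A small amount of alignment therefore harms $G_2$, for every $\beta$ and all capacities.

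\head{Meeting a target.}
For $\tau\in(0,1)$, we have $\Phi(\kappa)\ge\tau$ exactly when
\[
\kappa\ge\kappa_\tau:=\frac{\nu_1+\tau\nu_2-C}{\nu_1+\tau\nu_2-\tau C}.
\]
In the setting of Theorem~\ref{thm:bounds}, the target $\cR\ge\tau$ is thus met if $\beta^2\ge\kappa_\tau$ and missed if $\beta<\kappa_\tau$. Weights and preferences matter only between these two cases.

\section{Proofs of results for monotonicity}

Use the coordinates $(w,y)$ with $w=x-y$. The score at Institution $\ell$ is $y+\gamma_\ell w$, so
\[
A_\ell=\{y\ge L_\ell(w)\},\qquad L_\ell(w)=s_\ell-\gamma_\ell w .
\]
An \emph{inversion} of an ordered pair of functions $(h,h')$ is a pair $w_1<w_2$ with
\[
h'(w_1)<h(w_1)\qquad\text{and}\qquad h(w_2)<h'(w_2).
\]
In this section primes refer to the market after a change, and never to derivatives.

\subsection{A single tier}

A tier selects from a pool $P=\{y<a(w)\}$, where $a$ is a real concave function or $a\equiv\infty$. Let its two admission lines be arbitrary affine functions $L_1,L_2$, and let $p$ be the probability of preferring the first. The probabilities of joining the two institutions are
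\[
\sigma_1=\ind_{A_1}\bigl(1-(1-p)\ind_{A_2}\bigr),\qquad \sigma_2=\ind_{A_2}\bigl(1-p\,\ind_{A_1}\bigr).
\]
The tier leaves behind the pool below $k=\min(a,L_1,L_2)$. For a tier of size one, set $L_2=L_2'\equiv\infty$ and regard $L_2'-L_2$ as constant.

\begin{lemma}\label{lem:tier}
Let $\mu$ be a finite measure with a positive density on the whole plane. Suppose that two such configurations satisfy
\[
\int_P\sigma_j\,d\mu=\int_{P'}\sigma_j'\,d\mu=:c_j\qquad(j=1,2).
\]
Then $(k,k')$ has no inversion in each of the following situations.
\begin{enumerate}
\item[(A)] $a=a'$, $p=p'$, one of the differences $L_j'-L_j$ is constant, and the other is non-increasing.
\item[(B)] $a=a'$, both differences are constant, and, if the slopes differ, the probability of preferring the line of larger slope does not decrease.
\item[(C)] $(a,a')$ has no inversion, $p=p'$, and both differences are constant.
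\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $w_1<w_2$ is an inversion of $(k,k')$. Among the pieces $a,L_1,L_2$, choose a \emph{falling} piece, whose primed version attains $k'(w_1)$, and a \emph{rising} piece, whose unprimed version attains $k(w_2)$. The change strictly lowers the falling piece at $w_1$ and strictly raises the rising piece at $w_2$. No piece has an inversion of its own, so these are different pieces.

Exchanging primed with unprimed objects and reflecting $w\mapsto-w$ preserves (A), (C), and the existence of an inversion. It exchanges the falling and rising pieces. We call this operation the symmetry.

We label the lines so that a falling line is $L_1$ and a rising line is $L_2$. In these two cases, respectively, the sets
\[
\Omega=\{L_1'(w)<y<k(w)\},\qquad \Omega'=\{L_2(w)<y<k'(w)\}
\]
are open and nonempty, so they have positive measure. They satisfy
\[
\Omega\subseteq (P\cap A_1')\setminus(A_1\cup A_2),\qquad \Omega'\subseteq (P'\cap A_2)\setminus(A_1'\cup A_2').
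\]
If $L_1$ is falling and $L_2$ is rising, then the affine function $L_1'-L_2$ is negative at $w_1$ and positive at $w_2$. It is therefore increasing, and
\begin{equation}\label{eq:sides}
A_2\setminus A_1'\subseteq\{w>w_1\},\qquad A_1'\setminus A_2\subseteq\{w<w_2\}.
\end{equation}

\head{Situations (A) and (B).}
Since $a=a'$, the line $L_1$ is falling and $L_2$ is rising. In (A), the symmetry lets us assume that the rising line is the one with constant difference. In (B), $L_1$ has the larger slope because $L_1'-L_2$ is increasing. So in both situations $p'\ge p$, $A_2'\subseteq A_2$, and $L_1'<L_1$ on $[w_1,\infty)$. By \eqref{eq:sides}, $A_2\setminus A_1'$ is disjoint from $A_1$. Hence $\sigma_2'\le\sigma_2$ everywhere, while $\sigma_2'=0$ and $\sigma_2=1$ on $\Omega'$. Integrating over $P=P'$ gives $c_2<c_2$, a contradiction.

\head{Situation (C), when one of the two pieces is $a$.}
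By the symmetry, assume that $a$ is rising and $L_1$ is falling. Then $A_1\subseteq A_1'$. Since $a(w_2)<a'(w_2)$ and $(a,a')$ has no inversion,
\[
P_0:=P\cap\{w\le w_2\}\subseteq P'.
\]
The concave function $a-L_1'$ is positive at $w_1$ and negative at $w_2$. It is thus negative on $[w_2,\infty)$, so $P\cap A_1'\subseteq P_0$.

Suppose first that $P_0\cap A_2'\subseteq A_2$. Then $\sigma_1'\ge\sigma_1$ on $P\cap A_1'$, with $\sigma_1'=1$ and $\sigma_1=0$ on $\Omega$. This gives the contradiction
\[
c_1\ge\int_{P\cap A_1'}\sigma_1'\,d\mu>\int_{P\cap A_1'}\sigma_1\,d\mu=c_1 .
\]
Otherwise some point of $P_0$ lies in $A_2'\setminus A_2$. Then $A_2\subseteq A_2'$, and $a-L_2'$ is positive at some $w\le w_2$. It is negative at $w_2$, so concavity gives $P\cap A_2'\subseteq P_0$. Now $P'\cap(A_1'\cup A_2')$, which has mass $c_1+c_2$, contains the disjoint sets $P\cap(A_1\cup A_2)$ and $\Omega$. The first of these already has mass $c_1+c_2$, again a contradiction.

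\head{Situation (C), when $L_1$ is falling and $L_2$ is rising.}
Here $A_1\subseteq A_1'$ and $A_2'\subseteq A_2$. Let $\bar\sigma_1,\bar\sigma_2$ be the joining probabilities for the pair of lines $(L_1',L_2)$. Then
\[
\sigma_1\le\bar\sigma_1\le\sigma_1',\qquad \sigma_2'\le\bar\sigma_2\le\sigma_2,
\]
with $\sigma_1<\bar\sigma_1$ on $\Omega$ and $\sigma_2'<\bar\sigma_2$ on $\Omega'$. Therefore $\int_P\bar\sigma_1\,d\mu>c_1\ge\int_{P'}\bar\sigma_1\,d\mu$ and $\int_{P'}\bar\sigma_2\,d\mu>c_2\ge\int_P\bar\sigma_2\,d\mu$. With $B=P\setminus P'$ and $B'=P'\setminus P$, this says
\begin{equation}\label{eq:flows}
\int_B\bar\sigma_1\,d\mu>\int_{B'}\bar\sigma_1\,d\mu,\qquad \int_{B'}\bar\sigma_2\,d\mu>\int_B\bar\sigma_2\,d\mu .
\end{equation}
In particular, $B\cap A_1'$ contains a point, say with first coordinate $w_3$. Likewise $B'\cap A_2$ contains a point, with first coordinate $w_4$. Since $(a,a')$ has no inversion, every point of $B'$ has a smaller $w$ than every point of $B$.

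We claim that $B'$ misses $A_2\setminus A_1'$. A point $(w,y)$ in both sets would have $w_1<w<w_3$, by \eqref{eq:sides}. The concave function $a-L_1'$ is positive at $w_1$ and at $w_3$. So $y<L_1'(w)<a(w)$, and the point would lie in $P$, which is impossible.

Similarly, $B$ misses $A_1'\setminus A_2$. A point in both sets would have $w_4<w<w_2$. The concave function $a'-L_2$ is positive at $w_4$ and at $w_2$, so the point would lie in $P'$.

Now consider
\[
\chi=(1-p)\bar\sigma_1-p\,\bar\sigma_2=(1-p)\ind_{A_1'\setminus A_2}-p\,\ind_{A_2\setminus A_1'} .
\]
The two claims give $\chi\ge0$ on $B'$ and $\chi\le0$ on $B$. But \eqref{eq:flows} gives $\int_B\chi\,d\mu>\int_{B'}\chi\,d\mu$. This contradiction completes the proof.
\end{proof}

\subsection{Who gains and who loses a seat}

An \emph{elementary change} either raises a single weight or is a change as in Theorem~\ref{thm:main}(b). The next result uses neither \eqref{eq:LR} nor moderate bias.

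\begin{proposition}\label{prop:exchange}
Let $\pi$ be acyclic and make an elementary change. There are clearing cutoffs before and after it with the following property. For all $(x,y)\in K\setminus K'$, all $(x',y')\in K'\setminus K$, and all $\theta\in[0,\min_\ell\gamma_\ell]$,
\[
x'<x\qquad\text{and}\qquad \theta x+(1-\theta)y<\theta x'+(1-\theta)y' .
\]
\end{proposition}

\begin{proof}
Let $k=\min_\ell L_\ell$ and $k'=\min_\ell L_\ell'$, now over all institutions. We first find clearing cutoffs for which $(k,k')$ has no inversion.

Suppose that $\mu$ has a positive density on the whole plane. Each tier selects from the pool rejected by all earlier tiers. Membership in this pool depends only on $z$, so preferences within the tier are independent of it. The cutoffs of any initial segment of tiers clear the market consisting of those tiers alone. By Lemma~\ref{lem:eq}(b), the pool entering the changed tier is the same in both markets up to a null set, so its boundaries satisfy $a=a'$. Apply Lemma~\ref{lem:tier}(A) or (B) to the changed tier, and then Lemma~\ref{lem:tier}(C) to each later tier in turn. This shows that $(k,k')$ has no inversion.

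For the measure $\mu$ of our model, add $\eps$ times a standard Gaussian measure and let $\eps\to0$. By Lemma~\ref{lem:eq}(c), along a subsequence both cutoff vectors converge to clearing cutoffs for $\mu$. The limits are finite because the capacities are positive. An inversion consists of strict inequalities, so the limiting pair has none.

Now let $w=x-y$ and $w'=x'-y'$. We have $k'(w)\le y<k(w)$ and $k(w')\le y'<k'(w')$. As there is no inversion, $w'<w$. All slopes of $k'$ are at least $-1$, and all slopes of $k$ are at most $-\theta$. Hence
\begin{align*}
y'+w'&<k'(w')+w'\le k'(w)+w\le y+w,\\
y+\theta w&<k(w)+\theta w\le k(w')+\theta w'\le y'+\theta w' .
\end{align*}
These are the two assertions.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:gamma}}

Among candidates observed at $z\in(0,\omega)^2$, the share of $G_2$ is
\begin{equation}\label{eq:psi}
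\psi(z)=\nu_2\frac{d\mu_2}{d\mu}(z)=\frac{\nu_2\Lambda(z)}{\nu_1\beta^2+\nu_2\Lambda(z)},
\end{equation}
a strictly increasing function of $\Lambda(z)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Weights can be raised one at a time, so it suffices to treat an elementary change. Take the cutoffs from Proposition~\ref{prop:exchange}. By \eqref{eq:mass}, the sets $K\setminus K'$ and $K'\setminus K$ have the same $\mu$-mass. If it is zero there is nothing to prove. Otherwise, moderate bias gives a point of $K\setminus K'$ with $x<\beta\omega$. Then $K'\setminus K\subseteq\{x<\beta\omega\}$, so the new market has moderate bias.

Up to $\mu$-null sets, both sets lie in the strip $(0,\beta\omega)\times(0,\omega)$. On this strip $\psi$ is non-decreasing in $x$ and non-increasing in $y$, by \eqref{eq:LR} and because $\psi=0$ for $y\ge\beta\omega$. Proposition~\ref{prop:exchange} with $\theta=0$ gives $\psi(z')\le\psi(z)$ for almost all $z\in K\setminus K'$ and $z'\in K'\setminus K$. Since the two sets have equal mass,
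\[
\nu_2\bigl(\mu_2(K')-\mu_2(K)\bigr)=\int_{K'\setminus K}\psi\,d\mu-\int_{K\setminus K'}\psi\,d\mu\le0 .
\]
So $\cR$ does not decrease.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
For $f\propto(xy)^{\alpha-1}e^{-\lambda(x+y)}$, the ratio $\Lambda$ is a decreasing function of $x+y$. On $[1/2,1]^m$, Proposition~\ref{prop:exchange} with $\theta=1/2$ gives $\psi(z')\le\psi(z)$, and we conclude as above. Exchanging the two attributes preserves $f$ and replaces each $\gamma_\ell$ by $1-\gamma_\ell$. This gives the statement on $[0,1/2]^m$.
\end{proof}

\section{Proofs of results for necessity}

\subsection{Proof of Theorem~\ref{thm:nec}(a)}

Relabel the institutions so that $r:=\pi(3\succ1\succ2)>0$ and $q:=\pi(2\succ3)>0$. Put $\beta=\eps=qr/100$. We first work in a limiting market with $\nu_1=1$, $\nu_2=0$, and $c_\ell=\gamma_\ell=0$ for $\ell>3$. In it, $\mu$ is Lebesgue measure on the unit square.

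\head{Step 1: The market.}
For a constant $\bar y$ chosen below and $\tau$ near zero, consider the admission sets
\[
A_1=\{x\ge t_1\},\qquad A_2=\{x+\eps y\ge t_2+\tau(y-\bar y)\},\qquad A_3=\{y\ge t_3\}.
\]
The weights are $\gamma_1=1$, $\gamma_3=0$, and $\gamma_2=1/(1+\eps-\tau)$, which increases with $\tau$. Let $c_1,c_2,c_3$ be the demands at the base point $\tau=0$, $t=(\eps-2\eps^2,\eps,1/2)$. There the unmatched part of the square is the pentagon with vertices
\[
(0,0),\quad(t_1,0),\quad(t_1,2\eps),\quad(\eps/2,1/2),\quad(0,1/2).
\]
Each of the three admission lines carries one of its sides, so the three capacities are positive.

The second line is $x=\eps(1-y)$. Along it, the fraction of admitted candidates who choose Institution~2 is
\[
\varphi(y)=\begin{cases}\pi(2\succ1),&0<y<2\eps,\\ 1,&2\eps<y<1/2,\\ q,&1/2<y<1.\end{cases}
\]
Define $\bar y$ by $\int_0^1\varphi(y)(y-\bar y)\,dy=0$. Then $\bar y\le5/8$, because
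\[
\int_0^1\varphi(y)\left(y-\tfrac58\right)dy\le\int_{1/4}^{1/2}\left(y-\tfrac58\right)dy+q\int_{1/2}^1\left(y-\tfrac58\right)dy=\frac{q-1}{16}\le0 .
\]

\head{Step 2: The cutoff of Institution 1 rises.}
The demands are linear combinations of areas of polygons. The three lines are pairwise non-parallel, and none runs along a side of the square. So the demands are $C^1$ in $(t,\tau)$ near the base point, and their derivatives are integrals along the moving lines. At the base point, $e_j:=\partial D_j/\partial\tau$ satisfies
\[
e_2=0,\qquad e_3=q\int_{1/2}^1(y-\bar y)\,dy\ge\frac q{16},\qquad e_1=\pi(2\succ1)\int_0^{2\eps}(y-\bar y)\,dy\ge-2\eps .
\]
Let $d_i=-\partial D_i/\partial t_i>0$. Define a matrix $Q$ by $Q_{ii}=0$ and $Q_{ij}=d_i^{-1}\,\partial D_j/\partial t_i\ge0$ for $j\ne i$. Every row sum of $Q$ is less than one, since candidates released along a side of the pentagon become unmatched. Hence $N=(I-Q)^{-1}=\sum_{n\ge0}Q^n$ exists and is nonnegative, with $N_{11}\ge1$ and $N_{31}\ge Q_{31}N_{11}$. On the line $y=1/2$, candidates with $x>t_1$ are admitted by Institutions~1 and~2. Thus $\partial D_1/\partial t_3=r(1-t_1)\ge r/2$. As $d_3\le1$, we get $Q_{31}\ge r/2$.

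Since $I-Q$ is invertible, the implicit function theorem gives clearing values $t(\tau)$ for small $\tau$. Put $\xi_i=d_i\,\frac{dt_i}{d\tau}(0)$. Differentiating $D_j=c_j$ gives $e_j-\xi_j+\sum_i\xi_iQ_{ij}=0$, that is, $\xi=eN$. Therefore
\[
\xi_1=e_1N_{11}+e_3N_{31}\ge N_{11}\left(\frac{qr}{32}-\frac{qr}{50}\right)>0 .
\]

\head{Step 3: Representation falls.}
At the base point $t_1<\eps-\eps^2<\beta<t_3$. So for all small $\tau$ we have $K\cap[0,\beta]^2=[0,t_1(\tau))\times[0,\beta]$, and $\mu_2(K)=t_1(\tau)/\beta$. Fix a small $\tau>0$. Compared with $\tau=0$, the value $\mu_2(K)$ is strictly larger and $\mu_1(K)=1-C$ is unchanged. So $\cR$ is strictly smaller.

Finally, give $\nu_2$ and all $c_\ell$ with $\ell>3$ a common value $\delta>0$, and let $\delta\to0$ at each of the two weight vectors. By Lemma~\ref{lem:eq}(b) and (c), the unmatched sets converge in Lebesgue measure on the square to those above. So $\cR$ converges, and the strict inequality holds for small $\delta$. The cutoff of Institution~1 converges to $t_1<\beta$, since no other institution can produce the vertical side of the pentagon. Both markets therefore have moderate bias for small $\delta$. \qed

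\subsection{Proof of Theorem~\ref{thm:nec}(b)}

Let everyone rank $1\succ2\succ3$, with $\gamma_1=1$ and $\gamma_2=0$. Given $(s,h)\in(0,\beta\omega)^2$, choose $c_1,c_2$ so that the first two cutoffs are $s$ and $h$. The bias is then moderate, and Institution~3 selects from the rectangle $(0,s)\times(0,h)$. For fixed $c_3$, the ratio $\cR$ is strictly increasing in the $\mu$-average of the share $\psi$ from \eqref{eq:psi} over the selected set. If $\gamma_3=1/2$ and $c_3\to0$, this set shrinks to the corner $(s,h)$, and the average tends to $\psi(s,h)$.

Suppose that $\psi(x_1,h)>\psi(x_2,h)$ with $0<x_1<x_2<\beta\omega$ and $0<h<\beta\omega$. Let $s\in(x_1,x_2]$ minimize $\psi(\cdot,h)$ on $[x_1,x_2]$. Let $c_3$ be the mass of the triangle with vertices $(x_1,h)$, $(s,h)$, $(s,h-\eta)$. Institution~3 selects this triangle when $\gamma_3=\eta/(\eta+s-x_1)$. As $\eta\to0$, the average of $\psi$ over it tends to an average of $\psi(\cdot,h)$ over $(x_1,s)$ with positive weights. This limit exceeds $\psi(s,h)$. So for small $\eta$, raising $\gamma_3$ to $1/2$ strictly lowers $\cR$.

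If \eqref{eq:LR} fails in the other variable, then $\psi(s,y_1)<\psi(s,y_2)$ for some $s$ and $y_1<y_2$ in $(0,\beta\omega)$. Let $h\in(y_1,y_2]$ maximize $\psi(s,\cdot)$ on $[y_1,y_2]$. Use the triangle with vertices $(s,y_1)$, $(s,h)$, $(s-\eta,h)$. As $\eta\to0$, the weight that selects it tends to one, and the average of $\psi$ over it tends to a value below $\psi(s,h)$. Raising $\gamma_3$ from $1/2$ to that weight strictly lowers $\cR$. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}

Statement (b) implies (a) by Theorem~\ref{thm:main}. Assume (a). Let $G$ be the distribution function of $g$, and put $M(s)=\mathbb E[X/s\mid X<s]$.

\head{Step 1: $M$ is non-decreasing.}
Take $s,h\in(0,\beta\omega)$, and choose the capacities so that the cutoffs at $\gamma_2=0$ are $(s,h)$. With $\lambda=\gamma_2/(1-\gamma_2)$, the unmatched set has the form $\{x<s,\ y<b-\lambda x\}$. Its $\mu_1$-mass and $\mu_2$-mass are $U_1$ and $U_{1/\beta}$, where
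\[
U_t(b,\lambda)=\int_0^{ts}g(x)\,G(tb-\lambda x)\,dx .
\]
These functions are $C^1$ near $(h,0)$. At that point $\partial_bU_t=v_t:=t\,g(th)\,G(ts)>0$ and $\partial_\lambda U_t=-v_t\,s\,M(ts)$. By \eqref{eq:mass}, $U_1+U_{1/\beta}$ is constant in equilibrium. Implicit differentiation gives
\begin{equation}\label{eq:slope}
\frac{d\mu_2(K)}{d\lambda}\Big|_{\lambda=0}=\frac{s\,v_1v_{1/\beta}}{v_1+v_{1/\beta}}\bigl(M(s)-M(s/\beta)\bigr).
\end{equation}
By (a) this is at most zero. As $\beta$ and $s$ are arbitrary, $M$ is non-decreasing on $(0,\omega)$.

\head{Step 2: $G$ is regularly varying at zero.}
We use Karamata's argument (see \cite{BGT}). Let $H(s)=\int_0^sG$. Integration by parts gives $sG(s)/H(s)=1/(1-M(s))$. By Step~1, this tends to $1+\alpha$ as $s\to0$, for some $\alpha\in[0,\infty)$. Integrating $G/H$, the derivative of $\log H$, gives $H(ts)/H(s)\to t^{1+\alpha}$. Hence
\begin{equation}\label{eq:rv}
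G(ts)/G(s)\to t^\alpha\quad\text{as }s\to0,\qquad\text{for each }t\in(0,1].
\end{equation}

\head{Step 3: An identity for triangles.}
Let $T(a,b)=\Pr[X/a+Y/b<1]$. For $0<b<a<\omega$, let $e\in(b,a)$ be the unique solution of $T(e,e)=T(a,b)$. Fix any $\beta\in(0,1)$. Choose $c_1$ so that $s_1\in(\beta a,\beta\omega)$. Choose $c_2$ so that, at $\gamma_2=b/(a+b)$, the unmatched part of the positive quadrant is the triangle with intercepts $(\beta a,\beta b)$.

With the same capacities, the unmatched part at $\gamma_2=a/(a+b)$ is the mirror image of this triangle. At $\gamma_2=1/2$ it is the isosceles triangle of the same $\mu$-mass. Indeed, all three triangles have equal mass and lie in $\{x<s_1\}$. By symmetry, $\cR$ takes the same value at the two outer weights. By (a), it takes that value at $1/2$ as well. So the three triangles have equal $\mu_1$-mass and equal $\mu_2$-mass. Equality of the $\mu_2$-masses shows that the isosceles triangle has intercept $\beta e$. Equality of the $\mu_1$-masses then gives $T(\beta a,\beta b)=T(\beta e,\beta e)$. Thus
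\begin{equation}\label{eq:tri}
\frac{T(\beta a,\beta b)}{T(a,b)}=\frac{T(\beta e,\beta e)}{T(e,e)} .
\end{equation}

\head{Step 4: Thin triangles.}
Fix $a$ and let $b\to0$, so that $e\to0$. By \eqref{eq:rv} and dominated convergence,
\[
\frac{T(a,b)}{G(b)}=\int_0^a\frac{G(b(1-x/a))}{G(b)}\,g(x)\,dx\ \longrightarrow\ J(a):=\int_0^a(1-x/a)^\alpha g(x)\,dx>0 .
\]
So the left side of \eqref{eq:tri} tends to $\beta^\alpha J(\beta a)/J(a)$. Also by \eqref{eq:rv}, the law of $X/e$ given $X<e$ converges weakly to the law on $[0,1]$ with distribution function $t^\alpha$, which is the point mass at zero if $\alpha=0$. The product of two copies of this law gives positive mass to $\{x+y<1\}$ and none to its boundary. Hence $T(e,e)/G(e)^2$ has a positive limit, and the right side of \eqref{eq:tri} tends to $\beta^{2\alpha}$. We conclude that $J(\beta a)=\beta^\alpha J(a)$ for all $\beta\in(0,1)$ and $a\in(0,\omega)$.

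If $\alpha=0$, then $J=G$ would be constant, which is false. So $\alpha>0$, and $\int_0^a(a-x)^\alpha g(x)\,dx$ is a constant multiple of $a^{2\alpha}$. The same is true with $x^{\alpha-1}$ in place of $g$. Hence, for a suitable $C_0>0$, the function $u=g-C_0x^{\alpha-1}$ satisfies $\int_0^a(a-x)^\alpha u(x)\,dx=0$ for all $a<\omega$. Convolving with $x^{n-\alpha-1}$ for an integer $n>\alpha$ gives $\int_0^a(a-x)^nu(x)\,dx=0$. Differentiating $n+1$ times gives $u=0$. Since $g$ is a probability density, $\omega=1$ and $C_0=\alpha$. \qed

\section{Proof of the bounds on the representation ratio}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
Let $W(y)$ be the length of $\{x\in[0,1]:(x,y)\in K\}$. It is non-increasing, and moderate bias gives $W\le\beta$ almost everywhere on $[0,1]$. Hence
\[
\mu_1(K)=\int_0^1W,\qquad \mu_2(K)=\frac1{\beta^2}\int_0^\beta W,\qquad \int_0^\beta W\le\int_0^1W\le\frac1\beta\int_0^\beta W .
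\]
So $\beta^2\le\kappa\le\beta$. The lower bound is an equality exactly when $W$ vanishes almost everywhere on $(\beta,1)$. The upper bound is an equality when $W$ is constant, as it is when all weights equal one.

By \eqref{eq:mass}, $\mu_2(K)=(\nu_1+\nu_2-C)/(\kappa\nu_1+\nu_2)$. Substituting this and $\mu_1(K)=\kappa\mu_2(K)$ into the definition of $\cR$ gives $\cR=\Phi(\kappa)$. Finally, $\Phi$ is strictly increasing, since its derivative is $C(\nu_1+\nu_2-C)/(\kappa C+\nu_2(1-\kappa))^2$.
\end{proof}

\section{Conclusion, limitations, and future work}

Under moderate bias, the monotonicity found in \cite{KV} has two separate causes. Acyclic preferences ensure that a change of weight moves seats in one direction along the boundary of the unmatched set. Condition \eqref{eq:LR} ensures that this direction favors the disadvantaged group. Together they suffice for any number of institutions, and neither can be weakened in a guarantee that covers all markets.

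Our model has two attributes, linear scores, a continuum of candidates, and preferences that are independent of group. The construction for Theorem~\ref{thm:nec}(a) uses a small $\beta$ and a small disadvantaged group, so a given cyclic preference distribution may still behave monotonically over a narrower range of parameters. We have not studied monotonicity in $\beta$, which \cite{KV} establish in their setting. Extending that result to many institutions, and finding an analogue of Proposition~\ref{prop:exchange} for three or more attributes, are natural next steps.

\appendix

\section{Existence, uniqueness, and continuity of the equilibrium}

The following facts are standard in the framework of \cite{AL}. We include a proof because we use them for measures without full support and for zero capacities.

\begin{lemma}\label{lem:eq}
Let $\mu$ be a finite absolutely continuous measure on $\mathbb R^2$, let $\pi$ be arbitrary, and let $c_\ell\ge0$ with $C<\mu(\mathbb R^2)$. Allow cutoffs in $(-\infty,\infty]$.
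\begin{enumerate}
\item[(a)] Clearing cutoffs exist.
\item[(b)] All clearing cutoffs give the same unmatched set, up to a $\mu$-null set.
\item[(c)] Suppose that $\mu^n\to\mu$ in total variation, $c^n\to c$, and $s^n$ is clearing for $(\mu^n,c^n)$. Then a subsequence of $s^n$ converges in $(-\infty,\infty]^m$, and every such limit is clearing for $(\mu,c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lines are $\mu$-null, so $D$ is continuous in $s$ by dominated convergence. Each $D_\ell$ is non-decreasing in $s_j$ for $j\ne\ell$.

(a) The set $S=\{s:D(s)\le c\}$ is closed and contains $(\infty,\dots,\infty)$. On $S$ we have $\mu(A_\ell)\le C<\mu(\mathbb R^2)$, which bounds each $s_\ell$ from below. So $S$ is compact. Take $s\in S$ minimizing $\sum_\ell\arctan s_\ell$. If $D_\ell(s)<c_\ell$, we could lower $s_\ell$ and remain in $S$. Hence $s$ is clearing.

(b) Let $s,s'$ be clearing, and let $t$ be their coordinatewise maximum. Each $t_\ell$ equals $s_\ell$ or $s'_\ell$, so $D_\ell(t)\ge c_\ell$. Thus $\mu(K(t))\le\mu(K(s))=\mu(K(s'))$. As $K(t)$ contains both $K(s)$ and $K(s')$, the three sets agree up to null sets.

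(c) The lower bound in (a) is uniform for large $n$, so a subsequence converges. The demand functions of $\mu^n$ converge uniformly to that of $\mu$, which is continuous. So every limit is clearing.
\end{proof}

\end{document}
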